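# The critical width of overparametrised Bayesian shallow networks: from optimal generalisation to the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer Bayesian network of width $K$ with the standard Gaussian prior. It is trained on $n$ noisy labels produced by a random teacher of width $k=O(d)$ from $d$-dimensional Gaussian inputs. We ask how wide the student can be before it stops learning the teacher's features. If $k\le K=o(n)$, its predictive distribution is Bayes-optimal at all but a vanishing fraction of the sample sizes up to $n$. If $K\gg n$, we reduce its posterior mean to a convex problem. For activations such as ReLU and tanh, bounded teacher read-outs and $d^2\lesssim n\le d^{O(1)}$, this shows that the critical width is of order $n^2/(kd)$, which can be polynomially larger than $n$. For ReLU and $n=d^{\omega+o(1)}$, with $\omega>2$ not an even integer, we solve the transition in closed form. The student learns the low-degree part of the teacher and soft-thresholds the read-outs of the remaining part, at an explicit level proportional to $\sqrt{Kd}/n$. The window $K\asymp n$ is not solved.

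## 1. Introduction

A Bayesian neural network whose width tends to infinity at fixed data is a kernel machine, the neural network Gaussian process or NNGP (Neal, 1996; Hron et al., 2020). When the width is proportional to the sample size, statistical mechanics predicts a rescaled version of the same kernel (Li & Sompolinsky, 2021; Pacelli et al., 2023). The condition $K\gg n$ is therefore commonly taken to define the kernel regime.

Barbier et al. (2025; 2026) study a very different situation, building on the quadratic case of Maillard et al. (2024). Their student has the same width $k\asymp d$ as the teacher and receives $n\asymp kd$ samples. They predict a specialisation transition, beyond which the student learns the higher Hermite components that a kernel treats as noise.

That student knows the teacher's width, and mismatched architectures are left as an open direction. Does the optimal learning curve survive overparametrisation? At what width does it give way to the kernel, and how?

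**Our contributions and related works.** We answer these questions for the standard prior, with Gaussian inputs and label noise, outside the window $K\asymp n$.

**(i)** For $k\le K\ll n$, overparametrisation costs nothing on average over the sample size (Theorem 1). Near interpolation, a student with almost $d^3$ parameters follows the Bayes-optimal learning curve of a teacher with order $d^2$ parameters.

**(ii)** For $K\gg n$, the posterior mean is governed by a convex functional of the law of one neuron (Theorem 2). For bounded Lipschitz activations, this proves the adaptive-kernel equations for arbitrary labels of bounded mean square.

**(iii)** For $K\gg n$, polynomial $n\gtrsim d^2$, and the activations and read-outs specified below, the kernel regime begins at width $n^2/(kd)$ (Theorem 3). Far above this width the student is the NNGP. Far below it the student learns the whole teacher.

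**(iv)** For ReLU and $n=d^{\omega+o(1)}$, with $\omega>2$ not an even integer, we find the limiting predictor at every width $K\gg n$ (Theorem 4). This gives the exact learning curve for the square loss truncated at an arbitrarily high level.

Rigorous results on related posteriors cover fixed data (Hron et al., 2020; Andreis et al., 2026), linear networks (Hanin & Zlokapa, 2023), and matched networks that reduce to linear models (Camilli et al., 2025). Vaintrob & Hänni (2026) study polynomial learnability across widths in the mean-field scaling.

The closest works are heuristic. Adaptive-kernel equations were derived by saddle-point methods by Seroussi et al. (2023), Rubin et al. (2024) and Lauditi et al. (2025). Outlier ReLU neurons appear in van Meegen & Sompolinsky (2025). The order $\sqrt{Kd}$ for the cost of one specialised feature appears in the scaling arguments of Rubin et al. (2025). Baglioni et al. (2026) describe a kernel bulk coexisting with finitely many condensed units at $K\asymp n$. To our knowledge, Theorem 4 is the first proved closed-form learning curve across the transition from feature learning to the NNGP in a non-linear network with the standard prior.

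From a technical point of view, Theorem 1 adapts the regret bounds of Barron (1998) and Kakade & Ng (2004). The point is to pay only for the read-outs. Theorem 2 starts from an entropy comparison used for propagation of chaos (Chen et al., 2022). Theorem 4 uses the self-induced ridge of Ghorbani et al. (2021) and the equivalence of $\ell_2$ and $\ell_1$ penalties for ReLU (Neyshabur et al., 2015). The main work is to construct dual certificates that control every student neuron, including exponentially rare ones.

## 2. Teacher-student setting

The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$ and form the rows of $X$. Let $\pi_0=\mathcal N(0,I_d/d)$. The labels are
$$y_\mu=f^0(x_\mu)+\sqrt\Delta\,z_\mu,\qquad f^0(x)=\sum_{i=1}^k c_i\,\sigma(w_i\cdot x),\qquad c_i=\frac{v_i}{\sqrt k},$$
where $w_i\sim\pi_0$ and $z_\mu\sim\mathcal N(0,1)$ are independent and $\Delta>0$ is fixed. We assume throughout that $k\le Cd$ and $|c|\le C$. The read-outs are deterministic; random ones are handled by conditioning.

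The student is
$$f(x)=\frac1{\sqrt K}\sum_{j=1}^K a_j\,\sigma(u_j\cdot x),$$
with independent priors $a_j\sim\mathcal N(0,1)$ and $u_j\sim\pi_0$, and Gaussian likelihood of variance $\Delta$. Both layers are trained. The posterior mean of $f$ is $\hat f$. On a fresh sample, its generalisation error truncated at level $T$ is
$$\varepsilon^T=\mathbb E\min\{(y_{\rm test}-\hat f(x_{\rm test}))^2,\,T\}.$$

Except in Theorem 1, we assume:

**(A)** $\sigma(z)=\sigma_0(z)+\beta z+\beta'|z|$, with $\sigma_0$ bounded and Lipschitz.

This includes ReLU, ELU, GELU, softplus, erf and tanh.

Write $\phi_u=(\sigma(u\cdot x_\mu))_{\mu\le n}$, and let $\mathbb E_0$ average over $u\sim\pi_0$. Set
$$\Gamma=\mathbb E_0\,\phi_u\phi_u^\top,\qquad B=(\Delta I+\Gamma)^{-1}.$$
The NNGP predictor for labels $y'$ is $\mathrm{GP}[y'](x)=\mathbb E_0[\sigma(u\cdot x)\,\phi_u^\top By']$.

*Notations.* Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Positive constants $C,c_0$ do not depend on $d$. The Euclidean norm is $|\cdot|$, and $\bar u=u/|u|$. For functions of $x$, the norm $\|\cdot\|_q$ and product $\langle\cdot,\cdot\rangle$ refer to a fresh Gaussian input. For functions of $u$, norms refer to $\pi_0$, and
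$$\|R\|_\psi=\inf\{t>0:\mathbb E_0e^{R^2/t^2}\le2\}.$$
The Hermite expansion is $\sigma=\sum_\ell\mu_\ell\mathrm{He}_\ell/\ell!$.

## 3. Results: critical width and generalisation error

**Students narrower than the sample size.** Let $q_m$ be the student's predictive law for a fresh label after $m$ samples. Let $p_m$ be the Bayes-optimal predictive law, computed with knowledge of $k$ and $c$. Then $\mathbb E\,\mathrm{KL}(p_m\|q_m)$ is the student's excess logarithmic loss.

**Theorem 1 (Overparametrisation is free).** *Let $m_2=\mathbb E\,\sigma(w_1\cdot x_1)^2<\infty$. For every $K\ge k$ and every $n$,*
$$\frac1n\sum_{m=0}^{n-1}\mathbb E\,\mathrm{KL}(p_m\|q_m)\le\frac K{2n}\Big[|c|^2+\ln\Big(1+\frac{n\,m_2}{K\Delta}\Big)\Big].$$
*The bound also holds if $\pi_0$ is replaced, in both networks, by any other law.*

The right side vanishes when $K=o(n)$. Suppose that each learner minimises a bounded loss under its own predictive law. By Pinsker's inequality, their errors then agree at all but $o(n)$ of the sample sizes $m<n$. This covers both the binary and the Gaussian inner weights of Barbier et al. (2025).

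**Students wider than the sample size.** For a probability measure $\pi$ with $\mathrm{KL}(\pi\|\pi_0)<\infty$ and $b\in L^2(\pi)$, define
$$f_{\pi,b}(x)=\int b(u)\,\sigma(u\cdot x)\,d\pi(u),$$
$$\mathcal J(\pi,b)=\frac{|y-f_{\pi,b}(X)|^2}{2\Delta}+\frac12\int b^2d\pi+K\,\mathrm{KL}(\pi\|\pi_0).$$
This functional is convex in the pair of measures $(\pi,b\pi)$.

**Theorem 2 (Convex reduction).** *Assume (A), $n\ge d$ and $K\gg n$. The labels may depend on the Gaussian inputs in any way. Suppose that a data-dependent pair $(\pi,b)$ satisfies*
$$\mathcal J(\pi,b)=O_P(n),\qquad \mathcal J(\pi,b)-\inf\mathcal J=o_P(n),\qquad \int b^2|\phi_u|^2d\pi=o_P(nK).\tag1$$
*Then $\|\hat f-f_{\pi,b}\|_1\to0$ in probability.*

*In particular, if $\sigma$ is bounded and $|y|^2=O_P(n)$, the conclusion holds with $b(u)=r\cdot\phi_u$, where $(\pi,r)$ is the unique solution of*
$$d\pi(u)\propto e^{(r\cdot\phi_u)^2/2K}\,d\pi_0(u),\qquad r=\Big(\Delta I+\int\phi_u\phi_u^\top d\pi\Big)^{-1}y.\tag2$$

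The first condition in (1) forces $\mathrm{KL}(\pi\|\pi_0)\to0$, so a typical neuron is distributed as under the prior. The next two results show that the rare neurons can still change the predictor at leading order.

**Theorem 3 (Order of the critical width).** *Assume (A), $c_0d^2\le n\le d^C$ and $K\gg n$.*

*(a) Suppose that the read-outs are bounded or, more generally, that $k^{-1}\sum_iv_i^2\mathbf 1_{|v_i|>M}\to0$ as $M\to\infty$, uniformly in $d$. If $K\gg n^2/(kd)$, then $\|\hat f-\mathrm{GP}[y]\|_1\to0$ in probability.*

*(b) If $K\ll n^2/(kd)$, then $\|\hat f-f^0-\mathrm{GP}[\sqrt\Delta z]\|_1\to0$ in probability.*

In case (b) the teacher is learnt in full, and the kernel fits only the label noise. Near interpolation, where $k\asymp d$ and $n\asymp d^2$, the scales $n$ and $n^2/(kd)$ coincide. Theorems 1 and 3(a) then cover all widths $K\ge k$ except $K\asymp n$.

**The transition for ReLU.** For an even integer $L\ge2$, let
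$$\sigma_{>L}=\sum_{\ell>L}\frac{\mu_\ell}{\ell!}\mathrm{He}_\ell,\qquad g(m)=\sum_{\ell>L}\frac{\mu_\ell^2}{\ell!}m^\ell,\qquad \theta=\frac{\Delta+g(1)}{g(1)}\,\frac{\sqrt{Kd}}n .$$
For $L=2$, one has $g(1)=(\pi-3)/(4\pi)$. Split each teacher read-out into its clipped and soft-thresholded parts:
$$\tilde c_i=\mathrm{sign}(c_i)\min(|c_i|,\theta),\qquad \hat c_i=c_i-\tilde c_i .$$

**Theorem 4 (Exact learning curve).** *Let $\sigma=\mathrm{ReLU}$ and $n=d^{\omega+o(1)}$, where $L<\omega<L+2$ for an even integer $L\ge2$. For any $K\gg n$,*
$$\Big\|\hat f-f^0+\sum_{i=1}^k\tilde c_i\,\sigma_{>L}(\bar w_i\cdot x)\Big\|_1\to0\quad\text{in probability}.$$
*Moreover, for every $T>0$,*
$$\limsup_{d\to\infty}\Big|\varepsilon^T-\Delta-g(1)\sum_{i=1}^k\min(c_i^2,\theta^2)\Big|\le\frac CT .$$

Thus the high-degree part of teacher neuron $i$ enters the predictor with coefficient $\hat c_i$. For read-outs $v_i=\pm1$, taking $d\to\infty$ and then $T\to\infty$ gives
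$$\boxed{\ \varepsilon=\Delta+g(1)\min\Big\{1,\frac K{K_c}\Big\},\qquad K_c=\Big(\frac{g(1)}{\Delta+g(1)}\Big)^2\frac{n^2}{kd}.\ }$$
The excess error grows linearly with the width and reaches the kernel value at $K_c$. The transition is continuous, unlike the one predicted for the matched student. With unequal read-outs, features are lost in increasing order of $|v_i|$.

For example, take $k=d$ and $n=d^3$. A student of width $d^{3.9}\gg n$ learns the whole teacher, and the transition occurs at width of order $d^4$.

## 4. Evaluation of the posterior

### 4.1 Proof of Theorem 1

Fix $X$ and compare two laws of $(U,a,y)$, where $U=(u_j)_{j\le K}$.

- Under $Q$, the weights follow the student's prior and $y\sim\mathcal N(f(X),\Delta I)$.
- Under $P$, the matrix $U$ follows the same prior, and its first $k$ rows serve as the teacher that generates $y$. Independently, $a\sim\mathcal N(\sqrt K(c,0),s^2I_K)$.

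The chain rule gives
$$\mathbb E_X\mathrm{KL}(P\|Q)=\frac K2\big(|c|^2+s^2-1-\ln s^2\big)+\frac{ns^2m_2}{2\Delta}.$$
Choose $s^{-2}=1+nm_2/(K\Delta)$. Passing to the marginals of $y$ decreases the divergence. Their divergence, averaged over $X$, is $\sum_{m<n}\mathbb E\,\mathrm{KL}(p_m\|q_m)$. ∎

### 4.2 A sub-Gaussian estimate

We use symmetrisation, contraction, Gaussian concentration and Chevet's inequality in their standard forms (Ledoux & Talagrand, 1991). The last two imply that, for fixed $q\ge2$ and $j\ge1$,
$$\big(\mathbb E\|X\|_{2\to q}^j\big)^{1/j}\le C\big(n^{1/q}+\sqrt d\big).\tag3$$
We also use the entropy inequality $\int F\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\ln\mathbb E_0e^F$.

**Lemma 1.** *Let $F=F_0+F_1:\mathbb R^d\to\mathbb R^n$ be deterministic. Suppose that both terms are $S$-Lipschitz, that $|F_0|\le S$, and that $F_1$ is positively homogeneous of degree one. Let $Z$ be a random vector such that*
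$$\mathbb P\big(|Z\cdot t|>A|t|(\sqrt s+s/\sqrt d)\big)\le2e^{-s}\qquad(t\in\mathbb R^n,\ s>0).$$
*Then $\mathbb E\|Z\cdot F\|_\psi\le CAS$.*

The proof is in Appendix A. The lemma applies to Gaussian and Rademacher vectors with $A=\sqrt2$. Under (A), it applies to $F(u)=\phi_u$ with $S=C(\sqrt n+\|X\|_{\rm op})$.

### 4.3 Proof of Theorem 2

**Integrating the read-outs.** Let $\hat\Gamma=K^{-1}\sum_j\phi_{u_j}\phi_{u_j}^\top$, and set
$$\mathcal E(U)=\min_a\Big\{\frac{|y-f(X)|^2}{2\Delta}+\frac{|a|^2}2\Big\},\qquad \Lambda(U)=\ln\det(I+\hat\Gamma/\Delta).$$
The minimiser $a(U)$ is the posterior mean of $a$ given $U$. The posterior $\hat\nu$ of $U$ has density proportional to $e^{-\mathcal E-\Lambda/2}$ with respect to $\nu_0=\pi_0^{\otimes K}$. It therefore minimises
$$\nu\longmapsto\mathbb E_\nu[\mathcal E+\Lambda/2]+\mathrm{KL}(\nu\|\nu_0).\tag4$$

**The determinant is nearly constant.** Almost everywhere,
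$$\sum_j|\nabla_{u_j}\Lambda|^2\le\frac{C\|X\|_{\rm op}^2}K\,\mathrm{Tr}\big[\hat\Gamma(\Delta I+\hat\Gamma)^{-2}\big]\le\frac{Cn\|X\|_{\rm op}^2}K .$$
Gaussian concentration and the entropy inequality give, for every $\nu$,
$$|\mathbb E_\nu\Lambda-\mathbb E_{\nu_0}\Lambda|\le s\sqrt{\mathrm{KL}(\nu\|\nu_0)},\qquad s^2=O_P\Big(\frac{n^2}{Kd}\Big)=o_P(n).\tag5$$

**The posterior mean nearly minimises $\mathcal J$.** Let $\hat\pi$ be the marginal of $u_1$ under $\hat\nu$, and let
$$\hat b(u)=\sqrt K\,\mathbb E_{\hat\nu}[a_1(U)\mid u_1=u].$$
By exchangeability, $\hat f=f_{\hat\pi,\hat b}$. Jensen's inequality and the superadditivity of relative entropy give
$$\mathcal J(\hat\pi,\hat b)\le\mathcal A:=\mathbb E_{\hat\nu}\mathcal E+\mathrm{KL}(\hat\nu\|\nu_0).$$

Now take $\nu=\pi^{\otimes K}$ and bound $\mathcal E$ by choosing $a_j=b(u_j)/\sqrt K$. The resulting network is an average of $K$ independent terms with mean $f_{\pi,b}$. Hence
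$$\mathbb E_\nu\mathcal E+\mathrm{KL}(\nu\|\nu_0)\le\mathcal J(\pi,b)+\frac1{2K\Delta}\int b^2|\phi_u|^2d\pi .$$
By (1), (4) and (5),
$$\mathcal A\le\mathcal J(\pi,b)+o_P(n)+s\sqrt{\mathcal A}+s\sqrt{\mathcal J(\pi,b)}.$$
It follows that $\mathcal A=O_P(n)$, and then that $\mathcal J(\hat\pi,\hat b)\le\inf\mathcal J+o_P(n)$.

**Near-minimisers agree on the training set.** Denote the two near-minimisers by $(\pi_1,b_1)$ and $(\pi_2,b_2)$, and their functions by $f_1,f_2$. At the midpoint of $(\pi_1,b_1\pi_1)$ and $(\pi_2,b_2\pi_2)$, the functional lies below the average of its two values by at least
$$\frac{|f_1(X)-f_2(X)|^2}{8\Delta}+\frac18\int(b_1-b_2)^2\,d(\pi_1\wedge\pi_2).\tag6$$
For the second term, use the following identity for densities $p_1,p_2$:
$$b_1^2p_1+b_2^2p_2-\frac{(b_1p_1+b_2p_2)^2}{p_1+p_2}=\frac{p_1p_2}{p_1+p_2}(b_1-b_2)^2 .$$
Thus (6) is $o_P(n)$. In addition, $\mathrm{KL}(\pi_j\|\pi_0)=O_P(n/K)$ and $\int b_j^2d\pi_j=O_P(n)$.

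**They also agree on fresh inputs.** Fix $M\ge1$ and $\delta\in(0,1/2)$. Let $\mathcal F$ be the deterministic class of all differences $f_1-f_2$ for which
$$\mathrm{KL}(\pi_j\|\pi_0)\le\delta^2,\qquad\int b_j^2d\pi_j\le Mn,\qquad\int(b_1-b_2)^2d(\pi_1\wedge\pi_2)\le\delta n .$$
Let $\Xi(u)=\epsilon\cdot\phi_u$, where $\epsilon$ is a Rademacher vector. The entropy inequality gives $\int\Xi^2d\pi_j\le\|\Xi\|_\psi^2$.

By Pinsker's inequality, $\pi_j'=\pi_j-\pi_1\wedge\pi_2$ has mass at most $2\delta$. Apply the entropy inequality to $(\Xi^2/\|\Xi\|_\psi^2-t)_+$ with $t=\ln(1/\delta)$. This gives
$$\int\Xi^2d\pi_j'\le\|\Xi\|_\psi^2\,(2\delta t+\delta^2+2e^{-t})\le C\sqrt\delta\,\|\Xi\|_\psi^2 .$$
Decompose
$$\epsilon\cdot(f_1-f_2)(X)=\int(b_1-b_2)\Xi\,d(\pi_1\wedge\pi_2)+\int b_1\Xi\,d\pi_1'-\int b_2\Xi\,d\pi_2' .$$
By Cauchy–Schwarz, this is at most $C\delta^{1/4}\sqrt{Mn}\,\|\Xi\|_\psi$, uniformly on $\mathcal F$. Lemma 1 gives $\mathbb E\|\Xi\|_\psi\le C\sqrt n$. Symmetrisation and contraction therefore yield
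$$\mathbb E\sup_{f\in\mathcal F}\Big(\|f\|_1-\frac1n\sum_\mu|f(x_\mu)|\Big)\le C\sqrt M\,\delta^{1/4}.$$
Combine this with (6), and let $d\to\infty$, then $\delta\to0$, then $M\to\infty$. This proves the first assertion.

**Duality.** For $r\in\mathbb R^n$, put $R(u)=r\cdot\phi_u$. We have
$$\frac{|y-f(X)|^2}{2\Delta}\ge r\cdot(y-f(X))-\frac\Delta2|r|^2,\qquad bR\le\frac{b^2+R^2}2 .$$
Together with the entropy inequality, these give
$$\inf\mathcal J\ \ge\ \mathcal S(r):=r\cdot y-\frac\Delta2|r|^2-K\ln\mathbb E_0e^{R^2/2K}.\tag7$$
If $\sigma$ is bounded, $\mathcal S$ is smooth and strongly concave, and its stationarity equation is (2). Substitution gives $\mathcal J(\pi,R)=\mathcal S(r)$. So this pair is a minimiser, with value at most $|y|^2/2\Delta$. Since $|\phi_u|^2\le Cn$, all three conditions in (1) hold. ∎

### 4.4 Trial measures and certificates

To identify $\hat f$, it now suffices to match a trial pair with a dual vector. We use two tools.

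The first builds a trial pair from a bulk and a few rare components. For weights $p_i$ of total $p<1$, let
$$\pi=(1-p)\pi_0+\sum_ip_i\pi_i,\qquad b\pi=b_0\pi_0+\sum_i\beta_i\pi_i ,$$
omitting indices with $\beta_i=0$. Cauchy–Schwarz and convexity give
$$b^2\pi\le\frac{b_0^2\,\pi_0}{1-p}+\sum_i\frac{\beta_i^2}{p_i}\pi_i,\qquad \mathrm{KL}(\pi\|\pi_0)\le\sum_ip_i\,\mathrm{KL}(\pi_i\|\pi_0).\tag8$$

The second evaluates a dual vector.

**Lemma 2.** *Let $K\gg n$, and fix $q>2$ and $s>1$ with $2/q+1/s<1$. Suppose that $R=r\cdot\phi_u$ satisfies $\|R\|_q=O_P(\sqrt n)$ and $\mathbb E_0e^{sR^2/2K}=O_P(1)$. Then*
$$\mathcal S(r)\ge r\cdot y-\frac\Delta2|r|^2-\frac12\mathbb E_0R^2-o_P(n).$$

*Proof.* Choose $a\in(0,1]$ with $2(1+a)/q+1/s\le1$. For $t\ge0$, one has $e^t\le1+t+t^{1+a}e^t$. Take $t=R^2/2K$. By Hölder's inequality, the last term has mean $O_P((n/K)^{1+a})=o_P(n/K)$. Conclude with $\ln(1+x)\le x$. ∎

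Theorems 3 and 4 are proved with these tools in Appendices B and C.

## 5. Conclusion and perspectives

Two widths organise the behaviour of the student. Well below $n$, it is Bayes-optimal at almost all sample sizes. Well above $n^2/(kd)$, under the hypotheses of Theorem 3, it is the NNGP. The two widths coincide near interpolation and separate when data are more abundant. In the range of Theorem 4, the second transition for ReLU is exactly soft thresholding.

The main remaining case is $K\asymp n$, where the sampling error in our product approximation is of leading order. The closed form also excludes even exponents $\omega$ and other activations. Our results concern predictions at equilibrium. They do not describe individual weights or the time needed to sample the posterior. Finally, convergence in $L^1$ does not control the untruncated square loss.

## A. Proof of Lemma 1

Rescale so that $A=S=1$, and write $\Xi=Z\cdot F$. Chaining with mixed tails (Dirksen, 2015) gives the following bound. If a subset $\mathcal T$ of the unit ball has covering numbers $N(\eta)$, then
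$$\Big(\mathbb E\sup_{t\in\mathcal T}|Z\cdot t|^2\Big)^{1/2}\le C+C\int_0^1\Big(\sqrt{\ln N(\eta)}+\frac{\ln N(\eta)}{\sqrt d}\Big)d\eta .$$
The image under $F_0$ of the ball of radius $2^j$ has $N(\eta)\le(3\cdot2^j/\eta)^d$, so the bound is $C(j+1)\sqrt d$. For the image of the unit ball under $F_1$, it is $C\sqrt d$. Summing over $j$ with weights $2^{-j}$, and using homogeneity for $F_1$, gives
$$\mathbb EM^2\le Cd,\qquad M:=\sup_u\frac{|\Xi(u)|}{1+|u|}.$$

On $|u|>2$, we have $|\Xi|\le3M(|u|-1)_+$. Gaussian concentration gives $\|\Xi\mathbf 1_{|u|>2}\|_\psi\le CM/\sqrt d$.

On $|u|\le2$, we have $|F(u)|\le3$, so $\mathbb P(|\Xi(u)|>6\sqrt s)\le2e^{-s}$ for $s\le d$. By Fubini, for $c_0$ small,
$$N_0:=\mathbb E_0\exp\big(c_0\min(\Xi^2,d)\mathbf 1_{|u|\le2}\big)$$
has bounded expectation. On the same ball, $\Xi^2\le(1+9M^2/d)\min(\Xi^2,d)$. Jensen's inequality and $N_0^{1/N_0}\le2$ then give
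$$\|\Xi\mathbf 1_{|u|\le2}\|_\psi^2\le C(1+M^2/d)N_0 .$$
Cauchy–Schwarz completes the proof. ∎

## B. Order of the critical width: proof of Theorem 3

Condition on inputs satisfying
$$\|X\|_{\rm op}\le C\sqrt n,\qquad \|X\|_{2\to4}\le Cn^{1/4},\qquad \min_\mu|x_\mu|\ge\sqrt d/2 .$$
This event has probability tending to one. On it, $|\phi_u|^2\le Cn(1+|u|^2)$.

### B.1 Preliminaries

Let $\phi_{\rm av}=\mathbb E_0\phi_u$. Since $\phi_{\rm av}\phi_{\rm av}^\top\preceq\Gamma$, we have $\phi_{\rm av}^\top B\phi_{\rm av}\le1$. Also $\mathrm{Tr}(B\Gamma)\le n$. Hence, for deterministic $\beta\in\mathbb R^k$,
$$\mathbb E\Big|B^{1/2}\sum_i\beta_i\phi_{w_i}\Big|^2\le|\beta|^2(n+k).\tag9$$
In particular, $y^\top By=O_P(n)$.

If $y'^\top By'=O_P(n)$ and $b_0=\phi_u^\top By'$, then splitting at $|u|=2$ gives
$$\mathbb E_0\,b_0^2|\phi_u|^2=O_P(n^2+n^3e^{-c_0d})=o_P(nK).\tag{10}$$

For $\eta\in(0,1/2)$, define the smoothed features
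$$\phi^\eta_w=\mathbb E_{\xi\sim\pi_0}\,\phi_{\sqrt{1-\eta^2}\,w+\eta\xi}.$$
The difference $\phi_w-\phi_w^\eta$ has mean zero over $w$. By independence and the Lipschitz property,
$$\mathbb E\Big|\sum_i\beta_i(\phi_{w_i}-\phi_{w_i}^\eta)\Big|^2\le C\eta^2n|\beta|^2 .\tag{11}$$
On a fresh input, the same bound holds without the factor $n$.

### B.2 Proof of (a)

Take $\pi=\pi_0$ and $b=\phi_u^\top By$. Then $f_{\pi,b}=\mathrm{GP}[y]$ and $\mathcal J=\frac12y^\top By$. By (9) and (10), only near-optimality remains to be checked.

Fix $\eta$. Remove the largest read-outs to obtain $c'$ with $|c-c'|\le\eta$ and $\max_i|c_i'|\le C_\eta/\sqrt k$. Set
$$y'=\sum_ic_i'\phi^\eta_{w_i}+\sqrt\Delta z,\qquad r=By' .$$
Then $R=r\cdot\phi_u$ is the sum of
$$R_1=\sqrt\Delta\,z^\top B\phi_u,\qquad R_2=\Big(\sum_ic_i'\Big)\phi_{\rm av}^\top B\phi_u,\qquad R_3=Z\cdot\phi_u,$$
where $Z=B\sum_ic_i'(\phi_{w_i}^\eta-\phi_{\rm av})$.

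Lemma 1 gives $\|R_1\|_\psi=O_P(\sqrt n)$. The function $R_2$ has mean $O(\sqrt k)$ and Lipschitz constant $O(\sqrt{kn})$. Since $k\le Cd$, Gaussian concentration gives $\|R_2\|_\psi=O(\sqrt n)$.

To control $R_3$, fix $t\in\mathbb R^n$ and regard
$$\zeta=(\phi_w^\eta-\phi_{\rm av})^\top Bt$$
as a function of the standard Gaussian vector $\sqrt d\,w$. It is the Ornstein–Uhlenbeck smoothing of a centred function with variance at most $t^\top B\Gamma Bt\le|t|^2/\Delta$. Gaussian hypercontractivity and the Hermite expansion give
$$\|\zeta\|_q\le C|t|\quad\text{for }q=1+(1-\eta^2)^{-1}>2,\qquad \|\nabla\zeta\|_2\le C_\eta|t|.\tag{12}$$
The smoothed activation has second derivative at most $C/\eta$. Therefore
$$\|\nabla^2\zeta\|_{\rm op}\le\frac{C_\eta}d\,|Bt|\,\|X\|_{2\to4}^2\le C_\eta|t|\frac{\sqrt n}d .$$
Apply the Gaussian Poincaré inequality $\|F-\mathbb EF\|_j\le C\sqrt j\,\|\nabla F\|_j$ to $\zeta$ and then to $|\nabla\zeta|$. Since $n\ge c_0d^2$, we obtain
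$$\|\zeta\|_j\le C_\eta\,j\,|t|\sqrt n/d\qquad(j\ge2).$$

By Bernstein's inequality and $k\le Cd$, the vector $Z$ satisfies the hypothesis of Lemma 1 with $A=C_\eta\sqrt{n/(kd)}$. Hence
$$\|R_3\|_\psi=O_P\big(n/\sqrt{kd}\big)=o_P(\sqrt K).$$
The Marcinkiewicz–Zygmund inequality and (12) also give $\|R_3\|_q=O_P(\sqrt n)$.

Thus Lemma 2 applies, with this $q$ and $s$ sufficiently large. It yields
$$\inf\mathcal J\ge\tfrac12y^\top By-\tfrac12(y-y')^\top B(y-y')-o_P(n).$$
By (9) and (11), the quadratic form in $y-y'$ has expectation at most $C\eta^2n$. Since $\eta$ is arbitrary, (1) holds and Theorem 2 applies. ∎

### B.3 Proof of (b)

Let $r=\sqrt\Delta Bz$. In (8), take
$$b_0=r\cdot\phi_u,\qquad \beta_i=c_i,\qquad p_i=\frac{|c_i|}{\sqrt{Kd}},\qquad \pi_i=\mathcal N\big(\sqrt{1-\eta^2}\,w_i,\ \eta^2I/d\big).$$
Then $p\to0$. With high probability, $\mathrm{KL}(\pi_i\|\pi_0)\le Cd\ln(1/\eta)$ for all $i$. The rare components contribute at most $C\sqrt{kKd}\,\ln(1/\eta)$ to $\mathcal J$. This is $o(n)$ if $\eta\to0$ slowly enough.

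By (11), $f_{\pi,b}$ differs from $f^0+\mathrm{GP}[\sqrt\Delta z]$ by $o_P(1)$ in mean square, on both training and fresh inputs. Consequently,
$$\mathcal J(\pi,b)\le\tfrac\Delta2z^\top Bz+o_P(n).$$

For the lower bound, Lemmas 1 and 2 give
$$\inf\mathcal J\ge\tfrac\Delta2z^\top Bz+r\cdot f^0(X)-o_P(n).$$
The middle term is centred, and its variance is $O(n)$ by (9). The last condition in (1) follows from (8) and (10). Theorem 2 applies. ∎

## C. The ReLU transition: proof of Theorem 4

### C.1 Harmonic decomposition

Write $\sigma_u(x)=\mathrm{ReLU}(u\cdot x)$. Let $\mathcal H_\ell$ consist of the functions $|x|Y(\bar x)$, where $Y$ is a spherical harmonic of degree $\ell$. Let $P$ be the orthogonal projection onto $\bigoplus_{\ell\le L}\mathcal H_\ell$, whose dimension is $O(d^L)$. Put $\sigma_u^>=(1-P)\sigma_u$.

We record four facts. They follow from the Funk–Hecke formula and the convergence of $\sqrt d\,\bar u\cdot\bar x$ to $\mathcal N(0,1)$, in law and with all moments (see Ghorbani et al., 2021).

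**(F1)** We have
$$\sigma_u^>(x)=|u|\,\frac{|x|}{\sqrt d}\;s_d(\sqrt d\,\bar u\cdot\bar x),$$
where $\mathrm{ReLU}-s_d$ is a polynomial of degree at most $L$. Its coefficients converge to those of $\mathrm{ReLU}-\sigma_{>L}$. As a function of $\bar u$, too, $\sigma_u^>(x)$ has only harmonics of degree greater than $L$.

**(F2)** The operator $\Sigma=\mathbb E_0\,\sigma_u\otimes\sigma_u$ acts on $\mathcal H_\ell$ as a scalar $\lambda_\ell$. It vanishes for odd $\ell\ge3$, and $\lambda_\ell\asymp d^{-\ell}$ for the other $\ell\le L$. Since $\mathrm{Tr}\,\Sigma=1/2$,
$$\lambda_*:=\max_{\ell>L}\lambda_\ell\le Cd^{-L-2}=o(1/n).$$

**(F3)** We have $\langle\sigma_u^>,\sigma_w^>\rangle=|u||w|\,G(\bar u\cdot\bar w)$, where
$$|G(m)-g(m)|\le C(d^{-2}+m^2/d),\qquad \|G(\bar u\cdot\bar w)\|_q\le C_q\,d^{-(L+2)/2}.\tag{13}$$
Indeed, $g-G$ is the projection of $g$ onto polynomials of degree at most $L$, for the law of $m=\bar u\cdot\bar w$. The function $g$ is even and satisfies $0\le g(m)\le g(1)m^{L+2}$. So the projection is even and has norm $O(d^{-(L+2)/2})$. By equivalence of norms, its coefficients in the variable $\sqrt d\,m$ obey the same bound. This gives (13).

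**(F4)** For a rotation-equivariant family of positively homogeneous functions, the average over $w\sim\pi_0$ lies in $\mathcal H_0$. Once that component is removed, sums over teacher neurons have independent centred terms.

Set
$$\rho=\sum_i\tilde c_i\sigma^>_{w_i},\qquad h=\sum_i\hat c_i\sigma^>_{w_i},\qquad\text{so that}\quad f^0=Pf^0+h+\rho .$$
By (F1), (F4) and the Marcinkiewicz–Zygmund inequality, $\mathbb E\|\rho\|_q^q+\mathbb E\|h\|_q^q\le C_q$ for every $q$. The triangle inequality gives $\|Pf^0\|_4=O_P(\sqrt k)$.

Let $\bar W$ have rows $\bar w_i$. With probability tending to one,
$$\|\bar W\|_{\rm op}\le C,\qquad \max_{i\ne j}|\bar w_i\cdot\bar w_j|+\max_i\big||w_i|-1\big|\le C\sqrt{\ln d/d}.\tag{14}$$
By (13), the Gram matrix of the $\sigma_{w_i}^>$ is then $g(1)I+o(1)$ in operator norm.

Define
$$\tau=\Delta+g(1),\qquad r^0_\mu=\frac{\rho(x_\mu)+\sqrt\Delta z_\mu}\tau,\qquad V=\sqrt{Kd}\sum_i|\hat c_i| .$$
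Since $\tilde c\cdot\hat c=\theta\sum_i|\hat c_i|\le|c|^2$, the definition of $\theta$ gives
$$V=O(n),\qquad \frac n\tau\langle\rho,h\rangle=V+o_P(n).\tag{15}$$
We shall show that $\inf\mathcal J=\frac\tau2|r^0|^2+V+o_P(n)$.

### C.2 The high-degree kernel acts as a ridge

For a deterministic set $I\subset\{1,\dots,n\}$, let
$$R_I(u)=\sum_{\mu\in I}r^0_\mu\,\sigma_u^>(x_\mu).$$
By (F1),
$$f_I:=f_{\pi_0,R_I}=\sum_{\mu\in I}r^0_\mu\,\Gamma^>(x_\mu,\cdot),\qquad \Gamma^>(x,x')=\frac{|x||x'|}d\,G(\bar x\cdot\bar x').$$
Given the teacher, the summands are independent with mean $\Sigma\rho/\tau$. Also $\|\Gamma^>(x,\cdot)\|_2^2\le\lambda_*\Gamma^>(x,x)$. Therefore
$$\mathbb E\|f_I\|_2^2\le C(n\lambda_*+n^2\lambda_*^2)\to0 .$$
Apply this bound to $I\setminus\{\mu\}$, for which $x_\mu$ is a fresh input. The remaining diagonal term is $r^0_\mu G(1)|x_\mu|^2/d$. Since $\mathbb E_0R_I^2=\sum_{\mu\in I}r_\mu^0f_I(x_\mu)$, we obtain
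$$\sum_{\mu\in I}\big(f_I(x_\mu)-g(1)r_\mu^0\big)^2=o_P(n),\qquad \mathbb E_0R_I^2=g(1)\sum_{\mu\in I}(r^0_\mu)^2+o_P(n).\tag{16}$$

### C.3 The trial pair

Let $H=(K/n)^{1/4}$. In (8), take
$$\pi_i=\mathcal N(Hw_i,I/d),\qquad \beta_i=\frac{\hat c_i}H,\qquad p_i=\frac{|\hat c_i|}{H^2\sqrt{Kd}} .$$
Then $p\to0$ and $\mathrm{KL}(\pi_i\|\pi_0)=dH^2|w_i|^2/2$. These components contribute at most
$$\frac{\sqrt{Kd}}2\sum_i|\hat c_i|(1+|w_i|^2)=V+o_P(n)$$
to $\mathcal J$. They produce the function
$$f_c=\sum_i\hat c_i\,\mathbb E_{\xi\sim\pi_0}\sigma_{w_i+\xi/H}.$$
By (F4), $(1-P)f_c=h+e$, where $e$ is independent of $X$ and $\mathbb E\|e\|_2^2\le C/H^2$.

For the bulk, take $b_0=b^<+R_{[n]}$, where $[n]=\{1,\dots,n\}$ and
$$b^<(u)=\big\langle\Sigma^{-1}P(f^0-f_c),\,\sigma_u\big\rangle .$$
The inverse is taken on the range of $\Sigma$. Then $f_{\pi_0,b^<}=P(f^0-f_c)$. By (F2) and (F4), $\mathbb E_0(b^<)^2=O_P(k+d^L)=o_P(n)$. Altogether,
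$$f_{\pi,b}=f^0-\rho+e+f_{[n]}.\tag{17}$$
By (16), the training residual is $\Delta r^0$ up to a vector of norm $o_P(\sqrt n)$. Hence
$$\mathcal J(\pi,b)\le\frac\tau2|r^0|^2+V+o_P(n)=O_P(n).\tag{18}$$
Finally, $b_0$ is positively homogeneous and $|\phi_u|\le\|X\|_{\rm op}|u|$. So (8) gives
$$\int b^2|\phi_u|^2d\pi=O_P(n^2H^2)=o_P(nK).$$

### C.4 The dual certificate

The vector $r^0$ has random correlations with the low-degree features, and these contribute at order $n$. We cancel them using a small reserved part of the sample.

Split $[n]=I_1\sqcup I_2$, with sizes $n_2=\lceil n/\ln d\rceil$ and $n_1=n-n_2$. Define $\chi$ in the range of $P$ by
$$n_2\langle\chi,f\rangle=\sum_{\mu\in I_1}r^0_\mu f(x_\mu)\qquad\text{for every $f$ in the range of }P.\tag{19}$$
Since $P\rho=0$, the summands are centred. An orthonormal basis of the range satisfies $\sum_aY_a(x)^2\le Cd^L|x|^2/d$. Thus
$$\mathbb E\|\chi\|_2^2\le Cnd^L/n_2^2\to0 .$$
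Hypercontractivity on the sphere (Beckner, 1992) gives $\|\chi\|_4\le C\|\chi\|_2=o_P(1)$.

Let $r'_\mu=r^0_\mu$ on $I_1$, and $r'_\mu=-\chi(x_\mu)$ on $I_2$. Then
$$|r'|^2=|r^0|^2+o_P(n),\qquad r'\cdot y=\tau|r^0|^2+V+o_P(n).\tag{20}$$
For the second identity, write $y=\tau r^0+h(X)+(Pf^0)(X)$. On $I_1$, the term containing $h$ gives $V+o_P(n)$ by (15). The term containing $Pf^0$ is centred and is $O_P(\sqrt{nk})$. By (19), the sum over $I_2$ has conditional mean equal to minus this last term. Its fluctuation is also $O_P(\sqrt{nk})$.

Using (19) again,
$$R'(u):=r'\cdot\phi_u=R_0(u)+\Xi_1(u)-\Xi_2(u),$$
where
$$R_0=\frac{n_1}\tau\langle\rho,\sigma_u\rangle,\qquad \Xi_1=R_{I_1}-R_0,\qquad \Xi_2=\sum_{\mu\in I_2}\big(\chi(x_\mu)\sigma_u(x_\mu)-\langle\chi,\sigma_u\rangle\big).$$

**The fluctuations.** We claim that
$$\|\Xi_1\|_\psi=O_P(\sqrt n),\qquad\|\Xi_2\|_\psi=o_P(\sqrt n).\tag{21}$$
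Both are sums of conditionally independent centred terms. By symmetrisation in the norm $\|\cdot\|_\psi$ and Lemma 1, it suffices to bound the corresponding Lipschitz constants $S_1,S_2$.

For $\Xi_2$, Cauchy–Schwarz gives
$$S_2^2\le\Big(\sum_{\mu\in I_2}\chi(x_\mu)^4\Big)^{1/2}\|X_{I_2}\|_{2\to4}^2 .$$
By (3), the conditional expectation of $S_2$ is at most $C\sqrt n\,\|\chi\|_4$.

For $\Xi_1$, let $t_\mu=|x_\mu|/\sqrt d$, and let $\tilde X$ have rows $\tilde x_\mu=x_\mu/t_\mu$. Since $\mathbb E[X\mid\tilde X]=(\mathbb Et_1)\tilde X$, Jensen's inequality shows that (3) also holds for $\tilde X$. Differentiating (F1) and using Hölder's inequality with conjugate exponents $q,q'$, we find
$$S_1^2\le C\sup_{|e|=1}\sum_\mu(r_\mu^0t_\mu)^2(1+|e\cdot\tilde x_\mu|)^{2L}\le C\Big(\sum_\mu|r^0_\mu t_\mu|^{2q}\Big)^{1/q}\Big(n+\|\tilde X\|_{2\to2Lq'}^{2Lq'}\Big)^{1/q'}.$$
Choose $q'>1$ with $Lq'<\omega$. Then $\mathbb ES_1^2\le Cn$, which proves (21).

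By (13), (F4) and the Marcinkiewicz–Zygmund inequality,
$$\|R_0\|_q=O_P\big(nd^{-(L+2)/2}\big)=o_P(\sqrt n)$$
for every fixed $q$. Together with (16) and (21), this gives
$$\|R'\|_q=O_P(\sqrt n),\qquad\mathbb E_0R'^2=g(1)|r^0|^2+o_P(n).\tag{22}$$

**The rare neurons.** The next lemma is where the precise value of $\theta$ is needed. It covers neurons of every norm, including those that overlap with several teacher neurons.

**Lemma 3.** *On the event (14), for each fixed $\epsilon\in(0,1)$ and all large $d$,*
$$\mathbb E_0e^{(1-\epsilon)R_0^2/2K}\le C .$$

*Proof.* Let $m_i=\bar u\cdot\bar w_i$. We have $|\tilde c_i|\le\theta$, $g(m)\le g(1)m^4$ and $n\theta g(1)/\tau=\sqrt{Kd}$. By (13) and (14),
$$|R_0(u)|\le(1+o(1))\sqrt{Kd}\,|u|\,D(\bar u),\qquad D(\bar u)=\sum_im_i^4+\frac Cd .$$
We absorb the factor $1+o(1)$ by decreasing $\epsilon$.

At most $C/\delta^2$ overlaps exceed $\delta$ in absolute value, and the others contribute at most $C\delta^2$ to $D$. By (14), any bounded number of teacher directions are asymptotically orthonormal, uniformly in their choice. Hence, for every $\eta>0$, there is a fixed $N$ such that for large $d$,
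$$D(\bar u)\le\max_{|I|\le N}|P_I\bar u|^2+\eta\le1+\eta.\tag{23}$$
Here $P_I$ projects onto the span of $\{w_i:i\in I\}$.

The variable $d|u|^2$ is $\chi^2_d$-distributed and independent of $\bar u$. Integrating it out, it remains to bound
$$\mathbb E_0\big(1-(1-\epsilon)D^2\big)^{-d/2}.$$

*Small values of $D$.* The function $\|\bar W\bar u\|_{\ell^4}$ is $C$-Lipschitz on the sphere and has mean at most $Cd^{-1/4}$. Let $Y$ be the positive part of its deviation from the mean. Concentration on the sphere gives $\mathbb E_0e^{c_0dY^2}\le2$, and
$$Y^4\le D\le C/d+8Y^4 .$$
On $\{D\le t_0\}$, with $t_0\le1/2$, the integrand is at most
$$e^{dD^2}\le\exp\big(C/d+128\,t_0^{3/2}\,dY^2\big).$$
Its expectation is bounded once $t_0$ is a small enough constant.

*Other values of $D$.* Let $t\in[t_0,1]$. By (23), the beta distribution of $|P_I\bar u|^2$ and a union bound over polynomially many sets $I$,
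$$\pi_0(D\ge t)\le e^{o(d)}(1-t+\eta)^{d/2}.$$
Choose $\eta$ so small that $(1-\epsilon)(t+\eta)^2<t-\eta$ throughout $[t_0,1]$. Each slice $\{t\le D\le t+\eta\}$ then has an exponentially small contribution. Finitely many such slices cover the remaining range. ∎

### C.5 Conclusion

Fix $\epsilon\in(0,1)$. We have
$$(1-\epsilon)R'^2\le(1-\epsilon/2)R_0^2+C_\epsilon(\Xi_1-\Xi_2)^2 .$$
By (21), $\|\Xi_1-\Xi_2\|_\psi=o_P(\sqrt K)$. Hölder's inequality and Lemma 3 therefore give
$$\mathbb E_0e^{(1-\epsilon)R'^2/2K}=O_P(1).$$
So Lemma 2 applies to $r=(1-\epsilon)r'$, with $s=1/(1-\epsilon)$ and $q$ large. By (7), (20) and (22),
$$\inf\mathcal J\ge(1-\epsilon)\big(\tau|r^0|^2+V\big)-\frac\tau2|r^0|^2-o_P(n).$$
Since $\epsilon$ is arbitrary, this matches (18), and the trial pair satisfies (1). Theorem 2 and (17) give
$$\|\hat f-f^0+\rho\|_1\to0\quad\text{in probability}.$$

To pass to the Hermite form, put $\delta_w(x)=\sigma_w^>(x)-\sigma_{>L}(\bar w\cdot x)$. By (F1), $\mathbb E\|\delta_w\|_2^2\to0$. For independent $w,w'$,
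$$\|\mathbb E\delta_w\|_2^2=\mathbb E\,g(\bar w\cdot\bar w')=O(d^{-2}).$$
Hence $\mathbb E\|\sum_i\tilde c_i\delta_{w_i}\|_2^2\le o(1)+Ck/d^2\to0$. This proves the first assertion.

Finally, the loss $\min(t^2,T)$ is bounded and Lipschitz, so
$$\varepsilon^T=\mathbb E\min\{(\rho(x)+\sqrt\Delta z)^2,T\}+o(1).$$
The variable $\rho(x)+\sqrt\Delta z$ has second moment $\Delta+G(1)|\tilde c|^2$ and bounded fourth moment. Truncation therefore changes its second moment by at most $C/T$. Since $G(1)\to g(1)$, the error formula follows. ∎
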